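\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newcommand{\prf}[1][]{\noindent {\bf Proof{#1}:} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Testing for linearity in boundary regression models with unknown serial correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In boundary regression a jump of the error density makes inference much more accurate than in mean regression. We ask how much of this accuracy is left when the errors form an autoregression of infinite order with negative innovations, unknown coefficients and unknown innovation density. Let the regression function have smoothness $\beta\ge1$ and let the coefficients lie in a Sobolev ball of order $s>(4\beta+2)/(4\beta-1)$. We show that the minimax $\mathcal{L}^2$-separation rate for testing linearity is, up to logarithmic factors,
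\[ \max\Big\{ n^{-\frac{4\beta+1}{4\beta+4}},\ n^{-\frac{2\beta}{4\beta+1}\cdot\frac{2s+1}{s+1}} \Big\}. \]
The first term is the rate for independent errors. It is retained exactly when $s\ge(8\beta^2+1)/(8\beta-1)$. Below this threshold unknown short-range correlation costs a power of $n$, which does not happen in mean regression.
\end{abstract}

\section{Introduction}

A \emph{boundary regression model} describes observations that fall short of an unknown curve $g$, that is,
\begin{equation} Y_i=g(x_i)+\epsilon_i, \qquad x_i=i/n,\quad i=1,\dots,n, \label{e:model}\end{equation}
where the support of the errors has right endpoint $0$. If the error density jumps at $0$, then $g$ can be estimated much faster than in mean regression; see \cite{HvK09}, \cite{JMR14} and \cite{DNS19}. The same is true for testing. In a Poisson version of \eqref{e:model}, Rei{\ss} and Wahl \cite{ReWa19} test a fixed function against alternatives of H\"older smoothness $\beta\le1$. They obtain the $\mathcal{L}^2$-separation rate $n^{-(4\beta+1)/(4\beta+4)}$, while the rate for Gaussian errors is $n^{-2\beta/(4\beta+1)}$, see \cite{IS03} and \cite{GL02}. Kampf and Meister \cite{KM20} constructed consistent tests of the composite hypothesis
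\[ H_0: \mbox{$g$ is affine} \]
and applied them to the record life expectancies of Oeppen and Vaupel \cite{OV02}.

All of these results require independent errors. However, the life expectancies are a time series, and both correlated errors and minimax optimality are listed as open problems in \cite{KM20}. In mean regression short-range dependence leaves the rates of convergence unchanged \cite{HH90}, and trend tests can be calibrated with an estimated long-run variance \cite{KV20}. For autoregressions with one-sided innovations, fast estimators of finitely many coefficients are classical, see \cite{DM89} and \cite{FR94}. We do not know of any minimax result for a nonparametric boundary under unknown dependence.

In this paper we treat the two problems together. We let
\begin{equation} \epsilon_i=\sum_{j=1}^\infty a_j\epsilon_{i-j}+\eta_i, \qquad i\in\mathbb{Z}, \label{e:AR}\end{equation}
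where the innovations $\eta_i$ are i.i.d.\ and negative and have a density that jumps at $0$. The coefficients are nonnegative and $\sum_j j^{2s}a_j^2$ is bounded. Neither the coefficients nor the density are known. Under a mild lower bound on $s$ we prove that the minimax separation rate for $H_0$ is, up to powers of $\log n$,
\begin{equation} \rho_n:=\max\{\rho_{n,1},\rho_{n,2}\},\qquad \rho_{n,1}:=n^{-\frac{4\beta+1}{4\beta+4}},\qquad \rho_{n,2}:=n^{-\frac{2\beta}{4\beta+1}\cdot\frac{2s+1}{s+1}}. \label{e:rate}\end{equation}

The term $\rho_{n,2}$ arises as follows. About $n\sigma$ innovations lie within a distance $\sigma$ of $0$, and it is these innovations that reveal the jump. With $K\ge n\sigma$ free coefficients one can undo any small displacement of them. The constraint on $(a_j)$ leaves room for this as long as $\sigma\le K^{-s}$. So the jump is blurred at the scale $\sigma=n^{-s/(s+1)}$, and below that scale the data behave like a regular sample of size $n/\sigma$. Indeed, $\rho_{n,2}$ is the Gaussian testing rate for this sample size. The main step in our lower bound turns this heuristic into a comparison of experiments (Proposition \ref{p:comparison}).

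Our test prewhitens the data by a long autoregression, as in \cite{Be74}, which is fitted at an extreme quantile level; see \cite{KS95} and \cite{Ch05} for such fits in fixed dimension. It then checks whether the exceedances of the fitted quantile are evenly spread over time. Exceedance indicators have been used for testing fit in \cite{Zh98} and \cite{HS02}, and splitting the sample and counting points near the boundary are central in \cite{KM20}.

We define the test in Section \ref{s:methodology} and state the results in Section \ref{s:asymptotic}. Section \ref{s:examples} contains examples and Section \ref{s:discuss} open questions. All proofs are in the appendix.

\section{Methodology}\label{s:methodology}

The test depends on the order $s>1$, but not on $\beta$ or on the innovation density. We abbreviate
\[ \Lambda:=\log n,\qquad K:=\lfloor n^{1/(s+1)}\rfloor,\qquad \sigma:=n^{-s/(s+1)}. \]

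Gross departures from $H_0$ can be seen from local averages. We divide $(0,1]$ into $\lceil n^{3/10}\rceil$ intervals of equal length and denote the averages of the $Y_i$ and of the $x_i$ over the $m$-th interval by $\bar Y_m$ and $\bar x_m$. We put
\[ S:=\min_{\ell\ \mathrm{affine}}\ \max_m|\bar Y_m-\ell(\bar x_m)|. \]

For small departures we use three separated time windows, in each of the two arrangements
\begin{align*}
(W_1,W_2,W_3)&=\big((0,0.2],\ (0.25,0.4],\ (0.45,1]\big),\\
(W_1,W_2,W_3)&=\big((0.8,1],\ (0.6,0.75],\ (0,0.55]\big).
\end{align*}
Let $W_l'$ be $W_l$ without its initial segment of length $K/n$ and let $I_l:=\{i\mid x_i\in W_l'\}$. The loss function of the $(1-t)$-quantile is $L_t(z):=\max\{z,0\}-tz$. For every
\[ t\in\mathcal{T}:=\{2^{-k}\mid k\ge1,\ \Lambda^{10}\sigma\le2^{-k}\le\Lambda^{11}n^{-1/4}\} \]
we carry out three steps, in which minimizers may be chosen in any measurable way.
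\begin{enumerate}[(i)]
\item Minimize $\sum_{i\in I_1}L_t\big(Y_i-\sum_{j=1}^K\alpha_jY_{i-j}-\ell(x_i)\big)$ over $\alpha\in\mathbb{R}^K$ and all affine functions $\ell$. Call the resulting coefficients $\hat a_1,\dots,\hat a_K$ and put $\hat Y_i:=Y_i-\sum_{j=1}^K\hat a_jY_{i-j}$.
\item Let $\hat\ell$ be an affine function minimizing $\sum_{i\in I_2}L_t(\hat Y_i-\ell(x_i))$.
\item Put $Z_i:=\ind_{\{\hat Y_i>\hat\ell(x_i)\}}$ for $i\in I_3$.
\end{enumerate}
The line is fitted again in step (ii) because we need it with the accuracy of a fit with two parameters rather than $K+2$.

Under $H_0$ each $Z_i$ has a mean close to $t$. For $M\in\mathcal{M}:=\{2^k\mid 1\le 2^k\le n^{2/3}\}$ we divide $W_3'$ into $M$ cells of equal length. Let $n_m$ be the number of design points in the $m$-th cell and $N_m$ the sum of the corresponding $Z_i$. We put
\[ T_{t,M}:=\sum_{m=1}^M\frac{(N_m-tn_m)^2-N_m}{n_m},\qquad U_{t,M}:=\max_{m}\frac{|N_m-tn_m|}{1+\sqrt{tn_m}}. \]
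A pair $(t,M)\in\mathcal{T}\times\mathcal{M}$ is called \emph{admissible} if
\begin{equation} \sqrt M\le\min\big\{nt,\ (t+\Lambda^4K\sigma)^{-1}\big\}. \label{e:admissible}\end{equation}
For such pairs the correlation that remains after prewhitening will not disturb $T_{t,M}$. Our test is
\[ \varphi=\begin{cases} 1 & \mbox{if } S>n^{-1/4},\\
1 & \mbox{if } U_{t,M}>\Lambda^3 \mbox{ for some arrangement and some } (t,M)\in\mathcal{T}\times\mathcal{M},\\
1 & \mbox{if } T_{t,M}>\Lambda^7t\sqrt M \mbox{ for some arrangement and some admissible } (t,M),\\
0 & \mbox{else}. \end{cases} \]
It can be computed by solving $O(\log n)$ linear programs.

\section{Asymptotic behavior of the test}\label{s:asymptotic}

We fix constants $\kappa\in(0,1)$, $C_a>0$, $C_g>0$ and $C_F\ge4$. The errors are the stationary causal solution of \eqref{e:AR}, and we make the following assumptions.
\begin{enumerate}[{(A}1{)}]
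\item The coefficients satisfy $a_j\ge0$, $\sum_ja_j\le\kappa$ and $\sum_jj^{2s}a_j^2\le C_a^2$.
\item The innovations have a density $f$ that vanishes on $(0,\infty)$, is at least $1/C_F$ on $[-1/C_F,0]$ and has total variation at most $C_F$ on $\mathbb{R}$. Moreover, $\Ex[\exp(|\eta_1|/C_F)]\le2$.
\end{enumerate}
For $\beta\ge1$ let $\mathcal{G}_\beta$ consist of the functions on $[0,1]$ whose derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_g$, the last of them being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_g$. We write $\dist(g)$ for the $\mathcal{L}^2[0,1]$-distance between $g$ and the affine functions.

Let $\Theta_0$ be the set of all $(g,a,f)$ that fulfill (A1) and (A2) and for which $g$ is affine. Let $\Theta_1(\rho)$ be the corresponding set with $g\in\mathcal{G}_\beta$ and $\dist(g)\ge\rho$. For the results on the power we need
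\begin{equation} \beta\ge1\qquad\mbox{and}\qquad s>\frac{4\beta+2}{4\beta-1}. \label{e:side}\end{equation}
For every $\beta\ge1$ it suffices that $s>2$, and for $\beta\ge2$ it suffices that $s>10/7$.

\begin{remark}
By (A1) the errors are negative and $g(x_i)$ is the right endpoint of the support of $Y_i$. But as soon as one $a_j$ is positive, $\epsilon_i>-z$ forces two innovations to be of order $z$, so that $\Pb(\epsilon_i>-z)=O(z^2)$. The jump is then invisible in the marginal distribution, and the tail condition of \cite{KM20} fails.
\end{remark}

The first two theorems give the size and the power of $\varphi$.

\begin{theorem}\label{t:size}
If $s>1$, then $\ \lim_{n\to\infty}\sup_{\Theta_0}\Pb(\varphi=1)=0$.
\end{theorem}

\begin{theorem}\label{t:power}
Assume \eqref{e:side} and let $\rho_n$ be given by \eqref{e:rate}. Then
\[ \lim_{n\to\infty}\ \inf_{\Theta_1(\Lambda^{20}\rho_n)}\Pb(\varphi=1)=1. \]
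\end{theorem}

No test can improve on this by more than a logarithmic factor.

\begin{theorem}\label{t:lower}
Assume \eqref{e:side}. Every sequence of tests $\varphi_n$ satisfies
\[ \liminf_{n\to\infty}\Big(\sup_{\Theta_0}\Pb(\varphi_n=1)+\sup_{\Theta_1(\Lambda^{-12}\rho_n)}\Pb(\varphi_n=0)\Big)\ge1. \]
If $s\le\beta-1/4$, this remains true when it is known that $-\eta_1$ is standard exponential.
\end{theorem}

Comparing the two exponents in \eqref{e:rate} gives the following consequence.

\begin{cor}
Assume \eqref{e:side}. The rate $\rho_{n,1}$ can be attained up to a logarithmic factor if and only if $s\ge(8\beta^2+1)/(8\beta-1)$.
\end{cor}

\begin{remark}
The error processes in the proof of Theorem \ref{t:lower} have $\sum_ja_j\le n^{-1/4}$. So the loss occurs even for correlations that vanish in the limit.
\end{remark}

\section{Examples}\label{s:examples}

Independent errors, autoregressions of a fixed order and geometrically decreasing coefficients satisfy the last condition in (A1) for every $s$, with a suitable $C_a$. In these cases the test with a sufficiently large $s$ attains $\rho_{n,1}$ up to a logarithmic factor. The first part of the proof of Theorem \ref{t:lower} shows that this is optimal already for independent exponential errors.

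Table \ref{T:rates} shows the exponent for some finite values of $s$. For independent errors it tends to $1$ as $\beta\to\infty$. Under (A1) it stays below $(2s+1)/(2s+2)$, however smooth the alternative is. On the other hand, it always exceeds the Gaussian exponent by a wide margin.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|ccccc}
$\beta$ & Gaussian errors & $s=3/2$ & $s=2$ & $s=3$ & independent errors\\\hline
2 & 0.444 & 0.711 & 0.741 & 0.750 & 0.750\\
4 & 0.471 & 0.753 & 0.784 & 0.824 & 0.850\\
10 & 0.488 & 0.780 & 0.813 & 0.854 & 0.932\\
$\to\infty$ & 0.500 & 0.800 & 0.833 & 0.875 & 1.000
\end{tabular}
\end{center}
\caption{The exponent of $1/n$ in the minimax separation rate}
\label{T:rates}
\end{table}

\section{Discussion and outlook}\label{s:discuss}

Linearity of a boundary can be tested under unknown serial correlation at a rate far better than that of mean regression. Whether estimating the correlation has a price depends on how the decay of the coefficients compares with the smoothness of the boundary.

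Our results concern rates. We have not optimized the powers of $\log n$, and with the present critical values the test is not suitable for a series as short as the life expectancy data. A version with asymptotically exact size would be needed for that application.

We do not know the rate when \eqref{e:side} fails, or whether one can adapt to $s$. For $\beta-1/4<s<(8\beta^2+1)/(8\beta-1)$ our lower bound uses that $f$ is unknown, and the rate for a known density may be slightly better there. It would also be interesting to treat innovation densities that vanish or explode at $0$.

\begin{appendix}
\section{Proofs}

Subsection \ref{ss:process} collects properties of the errors. We study the counts in Subsection \ref{ss:counts} and the two quantile fits in Subsection \ref{ss:quantile}. Theorems \ref{t:size} and \ref{t:power} are proven in Subsection \ref{ss:upper}, and the last two subsections contain the lower bound.

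Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta,s,\kappa,C_a,C_g,C_F$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$, uniformly in the parameters. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $\mathcal{L}^2$-norm of a function. The $\sigma$-field generated by $(\eta_k)_{k\le i}$ is $\mathcal{F}_i$.

We have $K\le n\sigma\le2K$ and $K^{-s}\asymp\sigma$. Since $s>1$, we also have $K^2/n\le K\sigma\le n^{-c}$. Furthermore,
\begin{equation} \rho_{n,2}^{2+1/(2\beta)}=\sigma/n,\qquad\mbox{and \eqref{e:side} implies}\quad n\rho_{n,2}\sqrt\sigma\le n^{-c}. \label{e:side2}\end{equation}

\subsection{Properties of the error process}\label{ss:process}

We have $\epsilon_i=\sum_{k\ge0}\psi_k\eta_{i-k}$, where $\psi=\sum_{m\ge0}a^{*m}$ is the sum of the convolution powers of $a$. By $(k_1+\dots+k_m)^s\le m^{s-1}\sum_lk_l^s$ and Young's inequality, the sequence $(k^sa^{*m}_k)_k$ has $\ell^2$-norm at most $m^sC_a\kappa^{m-1}$. Hence
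\begin{equation} \|\psi\|_1\lesssim1\qquad\mbox{and}\qquad\sum_kk^{2s}\psi_k^2\lesssim1. \label{e:psi}\end{equation}
Let $\eta_i^\circ$ and $\epsilon_i^\circ$ denote the centered variables. By (A2), $f\le C_F$ and $\Var(\eta_1)\asymp1$. So the spectral density of the errors is bounded from above and below, and $\Var(\sum_j\alpha_j\epsilon_{i-j})\asymp\|\alpha\|_2^2$.

\begin{lemma}\label{l:conc}
Let $V_i=\sum_{k\ge0}b_k\eta^\circ_{i-k}$ with $\|b\|_1<\infty$, and let $h_i$, $i\in I$, be finitely many functions with Lipschitz constant $1$. Then
\[ \Pb\Big(\Big|\sum_{i\in I}\big(h_i(V_i)-\Ex[h_i(V_i)]\big)\Big|>z\Big)\le2\exp\Big(-c\min\Big\{\frac{z^2}{|I|\,\|b\|_1^2},\frac{z}{\|b\|_1}\Big\}\Big). \]
Moreover, $|V_i|\le\Lambda^2\|b\|_2$ w.o.p.
\end{lemma}

\prf The $k$-th increment of the Doob martingale of the sum is bounded by $c_k(|\eta_k|+\Ex|\eta_k|)$, where $c_k=\sum_{i\in I}|b_{i-k}|$. By (A2) its conditional moment generating function at $\theta$ is at most $\exp(C\theta^2c_k^2)$ if $|\theta|c_k\le c$. The Chernoff bound gives $2\exp(-c\min\{z^2/\sum_kc_k^2,\,z/\max_kc_k\})$. Now $\max_kc_k\le\|b\|_1$ and $\sum_kc_k=|I|\,\|b\|_1$. For a single $V_i$ we have $\sum_kc_k^2=\|b\|_2^2$. \qed\medskip

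The next argument is the usual one for the mixing of linear processes, cf.\ \cite{PT85}.

\begin{lemma}\label{l:shift}
Let $I$ be a finite interval of integers. Let $\mathcal{H}$ be a $\sigma$-field that is independent of $\eta_I=(\eta_i)_{i\in I}$ and contains $\mathcal{F}_{\min I-1}$, and let $D\in\mathbb{R}^I$ be $\mathcal{H}$-measurable. Given $\mathcal{H}$, the laws of $\epsilon_I$ and $\epsilon_I+D$ have total variation distance at most $C\|D\|_1$.
\end{lemma}

\prf Up to an $\mathcal{H}$-measurable term, $\epsilon_I$ equals $\Psi\eta_I$. Here $\Psi$ is a triangular Toeplitz matrix whose inverse has the entries $1,-a_1,-a_2,\dots$. Adding $D$ amounts to shifting $\eta_I$ by $\Psi^{-1}D$, which has $\ell^1$-norm at most $2\|D\|_1$. It remains to use $\int|f(y-z)-f(y)|\,dy\le C_F|z|$. \qed

\begin{cor}\label{c:indep}
In either arrangement, the joint law of the observations from $W_1$, $W_2$ and $W_3$ is within $O(n^{1-s})$ of the product of its three marginals in total variation.
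\end{cor}

\prf Let $I$ be the index set of one window and $i_0$ the last index of the preceding window. Replace the $\eta_i$, $i\le i_0$, by independent copies. This turns $\epsilon_I$ into a vector $\epsilon_I+D$ with the same law that is independent of $\mathcal{F}_{i_0}$. The windows are $1/20$ apart, so \eqref{e:psi} gives $\Ex|D_i|\lesssim n^{-s}$. Now apply Lemma \ref{l:shift}, first to the last window and then to the middle one. \qed\medskip

When we study $T_{t,M}$ and $U_{t,M}$ we therefore fix an arrangement and assume that its three windows are driven by independent copies of the error process.

\subsection{Moments of the counts}\label{ss:counts}

Let $t\in\mathcal{T}$ and define $q_t$ by $\Pb(\eta_1>-q_t)=t$, so that $t/C_F\le q_t\le C_Ft$. Let $(b_k)_{k\ge1}$ be absolutely summable and let $B_i$ be $\sum_{k\ge1}b_k\eta^\circ_{i-k}$ clipped to the interval $[-t/\sqrt\Lambda,t/\sqrt\Lambda]$. The function $H(z):=\Pb(\eta_1+B_1+z>0)$ is nondecreasing and has Lipschitz constant $C_F$. Hence there is a $q$ with $H(q)=t$ and $|q-q_t|\le t/\sqrt\Lambda$. By (A2) the slope of $H$ is at least $1/C_F$ within the distance $t/(2C_F)$ of $q$. Thus $H(q+y)-t$ has the sign of $y$ and
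\begin{equation} \min\{|y|,t\}\lesssim|H(q+y)-t|\lesssim|y|. \label{e:response}\end{equation}
For deterministic numbers $d_i\in[-1,1]$ we consider
\begin{equation} Z_i=\ind_{\{\eta_i+B_i+q+d_i>0\}},\qquad p_i:=\Ex[Z_i]=H(q+d_i). \label{e:Z}\end{equation}
We write $i\in m$ if $x_i$ lies in the $m$-th cell, and we put
\[ \mu_m:=\sum_{i\in m}(p_i-t),\qquad\mathcal{S}:=\sum_{m=1}^M\frac{\mu_m^2}{n_m}. \]

\begin{lemma}\label{l:counts}
\begin{enumerate}[(i)]
\item For real numbers $y_i$ we have $\Var(\sum_iy_iZ_i)\lesssim\sum_iy_i^2(p_i+t+\|b\|_1^2)$.
\item If $\sum_{i\in I_3}d_i^2\lesssim nt^2$, then for every $\omega\in(0,1]$ there is a constant $C_\omega$ with
\[ \Ex|T_{t,M}-\mathcal{S}|\le\omega\mathcal{S}+C_\omega\big(t\sqrt M+M/n+Mt^2+M\|b\|_1^2\big). \]
\item If $\max_i|d_i|\le t$ and $\|b\|_1^2\le t$, then $|N_m-\Ex[N_m]|\lesssim\Lambda^2(1+\sqrt{tn_m})$ w.o.p.
\end{enumerate}
\end{lemma}

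\prf The conditional probability $\pi_i:=\Ex[Z_i\mid\mathcal{F}_{i-1}]$ is a $C_F$-Lipschitz function of $B_i$. In particular $\pi_i\le p_i+t$. Put $\bar N_m:=N_m-\Ex[N_m]$ and $\bar N_{k,m}:=\Ex[\bar N_m\mid\mathcal{F}_k]$. With $b_j:=0$ for $j\le0$, the martingale increments are
\[ \Delta_{k,m}:=\bar N_{k,m}-\bar N_{k-1,m}=(Z_k-\pi_k)\ind_{\{k\in m\}}+R_{k,m}, \]
where
\[ |R_{k,m}|\lesssim c_{k,m}(1+|\eta_k|),\qquad c_{k,m}:=\sum_{i\in m}|b_{i-k}|. \]
Notice that $\sum_mc_{k,m}\le\|b\|_1$ and $\sum_kc_{k,m}=n_m\|b\|_1$. For $\mathcal{F}_{k-1}$-measurable $y_m$ the Cauchy-Schwarz inequality gives
\begin{equation} \Ex\Big[\Big(\sum_my_m\Delta_{k,m}\Big)^2\ \Big|\ \mathcal{F}_{k-1}\Big]\lesssim\sum_my_m^2\nu_{k,m},\qquad\nu_{k,m}:=(p_k+t)\ind_{\{k\in m\}}+\|b\|_1c_{k,m}. \label{e:condvar}\end{equation}
The numbers $\nu_{k,m}$ are deterministic, and $\nu_m:=\sum_k\nu_{k,m}\lesssim n_m(t+\|b\|_1^2)+|\mu_m|$.

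(i) Apply \eqref{e:condvar} to cells that consist of one point and sum over $k$.

(ii) We have $T_{t,M}-\mathcal{S}=A_I+A_{II}+A_{III}$ with
\[ A_I=2\sum_m\frac{\mu_m\bar N_m}{n_m},\qquad A_{II}=2\sum_k\sum_m\frac{\bar N_{k-1,m}\Delta_{k,m}}{n_m},\qquad A_{III}=\sum_m\frac{\sum_k\Delta_{k,m}^2-N_m}{n_m}. \]
Put $t':=t+\|b\|_1^2$. Since $n_m\asymp n/M$, we have $\sum_m\mu_m^2/n_m^2\lesssim\mathcal{S}M/n$. So \eqref{e:condvar}, together with its consequence $\Ex[\bar N_{k-1,m}^2]\lesssim\nu_m$, yields
\[ \Ex[A_I^2]\lesssim\sum_m\frac{\mu_m^2\nu_m}{n_m^2}\lesssim\mathcal{S}\big(t'+\sqrt{\mathcal{S}M/n}\big),\qquad\Ex[A_{II}^2]\lesssim\sum_m\frac{\nu_m^2}{n_m^2}\lesssim Mt'^2+\mathcal{S}M/n. \]
Next, $\Ex|(Z_k-\pi_k)^2-Z_k|\lesssim(p_k+t)^2$. As $Z_k=1$ implies $|\eta_k|\le2$, we also have $\Ex|(Z_k-\pi_k)R_{k,m}|\lesssim(p_k+t)\|b\|_1$. Finally, $\sum_k\Ex[R_{k,m}^2]\lesssim n_m\|b\|_1^2$. Using $p_k\lesssim t+|d_k|$ we get
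\[ \Ex|A_{III}|\lesssim\frac Mn\sum_{k\in I_3}(p_k+t)^2+M\|b\|_1^2\lesssim Mt^2+M\|b\|_1^2. \]
The assertion follows from Young's inequality for products.

(iii) The martingale $\sum_{i\in m}(Z_i-\pi_i)$ has increments bounded by $1$ and conditional variances $O(t)$, so Bernstein's inequality applies to it. Lemma \ref{l:conc} applies to $\sum_{i\in m}(\pi_i-p_i)$. \qed

\subsection{Properties of the regression quantiles}\label{ss:quantile}

We start with a bound in the spirit of the small-ball method \cite{Me15}. Let $t\in\mathcal{T}$ and $I\subseteq\{1,\dots,n\}$. Suppose that the responses are $X_i^\top\theta^*+\eta_i+v_i$, $i\in I$, where $X_i\in\mathbb{R}^k$ and $v_i$ are $\mathcal{F}_{i-1}$-measurable. Let $\hat\theta$ be a minimizer of
\[ G(\theta):=\sum_{i\in I}L_t\big(\eta_i+v_i-X_i^\top(\theta-\theta^*)\big),\qquad\mbox{and put}\quad\Gamma:=\sum_{i\in I}\big(\ind_{\{\eta_i+v_i>0\}}-t\big)X_i. \]

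\begin{lemma}\label{l:quantile}
Fix $c_1\in(0,1)$ and let $k\Lambda^2/n\le\varrho\le c_1t$. There is a $c_2>0$, depending only on $c_1$ and $C_F$, such that w.o.p.\ the following three conditions together imply $|\hat\theta-\theta^*|<\varrho$.
\begin{enumerate}[(a)]
\item $\max_i|X_i|\le n$, and for every unit vector $z$ at least $c_1n$ indices satisfy $|X_i^\top z|\ge c_1$.
\item At most $c_1n/2$ indices satisfy $v_i\notin[c_1t,1/(2C_F)]$.
\item $|\Gamma|\le c_2n\varrho$.
\end{enumerate}
\end{lemma}

\prf Fix $\Delta$ with $|\Delta|=\varrho$ and put $z_i=\eta_i+v_i$ and $y_i=X_i^\top\Delta$. Then
\[ G(\theta^*+\Delta)-G(\theta^*)=-\Gamma^\top\Delta+\sum_{i\in I}\big((y_i-z_i)_+\ind_{\{z_i>0\}}+(z_i-y_i)_+\ind_{\{z_i\le0\}}\big). \]
The summands are nonnegative. Let $E_i$ be the event that $|y_i|\ge c_1\varrho$ and that $z_i$ lies strictly between $0$ and $\operatorname{sign}(y_i)c_1\varrho/2$. On $E_i$ the $i$-th summand is at least $c_1\varrho/2$. By (A2), the conditions (a) and (b) imply
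\[ \sum_i\Pb(E_i\mid\mathcal{F}_{i-1})\ge m_0:=c_1^2n\varrho/(4C_F). \]
The exponentials of the partial sums of $(1-e^{-1})\Pb(E_i\mid\mathcal{F}_{i-1})-\ind_{E_i}$ form a supermartingale. So the probability that (a) and (b) hold while fewer than $m_0/4$ of the $E_i$ occur is at most $e^{-m_0/3}$.

Since $m_0\gtrsim k\Lambda^2$, we may take a union bound over an $n^{-5}$-net of the sphere $\{|\Delta|=\varrho\}$ with at most $n^{6k}$ points. Under (a) the sum has Lipschitz constant $n^2$ in $\Delta$. Hence $G(\theta^*+\Delta)-G(\theta^*)\ge cn\varrho^2-|\Gamma|\varrho$ on the whole sphere. This is positive under (c) if $c_2$ is small, and the convexity of $G$ gives the assertion. \qed\medskip

From now on $w$ denotes $g$ minus its $\mathcal{L}^2$-projection on the affine functions, and
\[ r:=\|w\|=\dist(g),\qquad d^*(x):=w(x)-\sum_{j=1}^Ka_jw(x-j/n),\quad x\in[K/n,1]. \]

\begin{prop}\label{p:fit}
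Assume either that $g$ is affine, or that $g\in\mathcal{G}_\beta$, $r\ge\rho_n$ and $\|w\|_\infty\lesssim n^{-1/4}$. Let $t\in\mathcal{T}$ satisfy $t\ge\Lambda^{10}(\sigma+r)$. With probability $1-O(\Lambda^{-2})$ the data from $W_1$ and $W_2$ are such that the following holds. Conditionally on these data, the indicators $Z_i$, $i\in I_3$, from Section \ref{s:methodology} coincide w.o.p.\ with variables of the form \eqref{e:Z}, where
\begin{equation} \|b\|_1^2\lesssim\Lambda^4K(t\sigma+r^2) \label{e:b1}\end{equation}
and $d_i=d(x_i)$ for a function $d=d^*+e+\ell$. Here $e(x)=\sum_{j=1}^K(a_j-\hat a_j)w(x-j/n)$ with $\sum_{j=1}^K|a_j-\hat a_j|\le n^{-c}$, and $\ell$ is affine with
\begin{equation} \|\ell\|_\infty\le2\Lambda^2\big(\sqrt{t/n}+r\big)\le t/4. \label{e:ell}\end{equation}
\end{prop}

\prf Since $w$ is Lipschitz continuous and either $r=0$ or $r\ge1/n$, we have $\sum_iw(x_i)^2\lesssim nr^2$. Moreover, $\sqrt K\|w\|_\infty\to0$.

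\emph{The first fit.} Subtracting affine functions of $x_i$ from the lagged observations does not affect $\hat a$. So we may work with the regressors
\[ X_i=\big(1,\ x_i,\ \epsilon^\circ_{i-1}+w(x_{i-1}),\ \dots,\ \epsilon^\circ_{i-K}+w(x_{i-K})\big)^\top. \]
Then $Y_i=X_i^\top\theta^*+\eta_i+v_i$, where the last $K$ entries of $\theta^*$ are $a_1,\dots,a_K$ and
\[ v_i=q_t+d^*(x_i)+\sum_{j>K}a_j\epsilon^\circ_{i-j},\qquad\sum_{i\in I_1}\Ex[(v_i-q_t)^2]\lesssim n(r^2+\sigma^2). \]
We check the conditions of Lemma \ref{l:quantile} for a small $c_1$ and
\[ \varrho_1:=\Lambda^2(\sqrt{t\sigma}+r)\in[\Lambda^7\sigma,\ 2t\Lambda^{-3}]. \]
Condition (b) follows from Markov's inequality.

For (a) let $z$ be a unit vector, and let $V_i$ be $X_i^\top z$ without the contribution of $w$, which is $o(1)$. The average of $\Ex[V_i^2]$ over $I_1$ is at least $c$, and $\Ex[V_i^4]\le C$. By the Paley-Zygmund inequality there is a $c_0>0$ with $\sum_i\Pb(|V_i|\ge2c_0)\ge2c_0n$. We apply Lemma \ref{l:conc} to a Lipschitz function that lies between the indicators of $\{|\cdot|\ge2c_0\}$ and $\{|\cdot|\ge c_0\}$. The coefficients of $V_i$ have $\ell^1$-norm $O(\sqrt K)$. So with probability at least $1-2e^{-cn/K}$ there are $c_0n$ indices with $|V_i|\ge c_0$. We have $K^2\Lambda=o(n)$, and $\max_i|X_i|\le n$ w.o.p. Thus a union bound over an $n^{-2}$-net of the unit sphere gives (a).

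For (c) we first bound the Gram matrix. If $w$ is omitted, then $n^{-1}\sum_iX_iX_i^\top$ has a mean of bounded norm. Its entries have variance $O(1/n)$, because $\psi$ is summable and $\Ex[\eta_1^4]\lesssim1$. Estimating the deviation in the Frobenius norm and using $\sqrt K\|w\|_\infty\to0$, we get $\|\sum_iX_iX_i^\top\|\lesssim n$ with probability $1-O(K^2/n)$. Now put $\pi_i=\Pb(\eta_i+v_i>0\mid\mathcal{F}_{i-1})$, so that $|\pi_i-t|\le C_F|v_i-q_t|$. On the event just described,
\[ \Big|\sum_i(\pi_i-t)X_i\Big|^2\lesssim n\sum_i(v_i-q_t)^2. \]
The remaining part of $\Gamma$ is a martingale with second moment at most $\sum_i\Ex[\pi_i|X_i|^2]\lesssim nKt\le n^2t\sigma$. Hence $|\Gamma|\lesssim n\varrho_1/\Lambda$ with probability $1-O(\Lambda^{-2})$.

Put $\hat a_j:=0$ for $j>K$. Lemma \ref{l:quantile} and (A1) give
\[ \|\hat a-a\|_2\lesssim\varrho_1,\qquad\|\hat a-a\|_1\lesssim\sqrt K\varrho_1+K^{1/2-s}\lesssim\sqrt K\varrho_1\le n^{-c}. \]

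\emph{The second fit.} We condition on such an $\hat a$ and put $b:=(a-\hat a)*\psi$. Then \eqref{e:b1} holds and $\|b\|_2\lesssim t\Lambda^{-3}$. There is an affine function $\ell_0$, the same for both remaining windows, with
\[ \hat Y_i=\ell_0(x_i)+(d^*+e)(x_i)+\eta_i+\sum_{k\ge1}b_k\eta^\circ_{i-k}. \]
By Lemma \ref{l:conc} the last sum equals its clipped version $B_i$ for all $i$ w.o.p., and we replace it by $B_i$. We apply Lemma \ref{l:quantile} on $I_2$ with $X_i=(1,x_i)^\top$, the target line $\ell_0-q$,
\[ v_i=q+(d^*+e)(x_i)+B_i\qquad\mbox{and}\qquad\varrho_2:=\Lambda^2\big(\sqrt{t/n}+r\big)\le\varrho_1. \]
Conditions (a) and (b) hold, because $\sum_i(d^*+e)(x_i)^2\lesssim nr^2=o(nt^2)$. By \eqref{e:response} we have $|\Ex[\Gamma]|\lesssim nr$. By Lemma \ref{l:counts}(i) and \eqref{e:b1} both entries of $\Gamma$ have variance $O(nt+n\Lambda^4Kr^2)$. Thus $|\Gamma|\lesssim n\varrho_2/\Lambda$ with probability $1-O(\Lambda^{-2})$. The assertion follows with $\ell:=\ell_0-q-\hat\ell$. \qed

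\subsection{Proof of Theorem \ref{t:size} and Theorem \ref{t:power}}\label{ss:upper}

In the situation of Proposition \ref{p:fit} we have $\sum_id_i^2\lesssim nt^2$. For an admissible pair, Lemma \ref{l:counts}(ii), \eqref{e:admissible} and \eqref{e:b1} therefore give
\begin{equation} \Ex|T_{t,M}-\mathcal{S}|\le\omega\mathcal{S}+C_\omega\big(t\sqrt M+\Lambda^4MKr^2\big). \label{e:Tbound}\end{equation}
Here and below we condition on the first two windows and use the variables \eqref{e:Z}. Notice also that, by Lemma \ref{l:conc}, all local averages of the $\epsilon_i^\circ$ that enter $S$ are $O(\Lambda^2n^{-7/20})$ w.o.p.\medskip

\prf[ of Theorem \ref{t:size}] If $g$ is affine, then $S\le n^{-1/4}$ w.o.p. We have $r=0$, and $\mathcal{T}$ has $O(\Lambda)$ elements. So with probability $1-O(1/\Lambda)$ the conclusion of Proposition \ref{p:fit} holds for all $t\in\mathcal{T}$, with $d=\ell$. Then \eqref{e:response} and \eqref{e:ell} give
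\[ |\mu_m|\lesssim\Lambda^2n_m\sqrt{t/n}\le\Lambda^2\sqrt{tn_m}\qquad\mbox{and}\qquad\mathcal{S}\lesssim\Lambda^4t. \]
By Lemma \ref{l:counts}(iii) all $U_{t,M}$ are $O(\Lambda^2)$ w.o.p. By \eqref{e:Tbound} and Markov's inequality, each of the $O(\Lambda^2)$ admissible pairs leads to a rejection with probability $O(\Lambda^{-3})$. \qed\medskip

Before we turn to the power, we show that prewhitening preserves the distance from $H_0$.

\begin{lemma}\label{l:distance}
Let $g\in\mathcal{G}_\beta$ and $r\ge\rho_n$. For at least one of the two arrangements, the $\mathcal{L}^2(W_3')$-distance between $d^*$ and the affine functions is at least $cr$.
\end{lemma}

\prf The two intervals $W_3'$ cover $(K/n,1]$ and their overlap has length at least $1/20$. All norms on the affine functions are equivalent, so it suffices to consider the distance on $(K/n,1]$.

The filter that maps $w$ to $d^*$ is a bijection of the affine functions. So for every affine $\ell$ the function $d^*-\ell$ is the image of some $\tilde w=w-\tilde\ell$ with $\tilde\ell$ affine, and $\tilde r:=\|\tilde w\|\ge r$. The triangle inequality gives
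\[ \tilde r\le\|d^*-\ell\|_{\mathcal{L}^2(K/n,1]}+\kappa\tilde r+\sqrt\sigma\,\|\tilde w\|_\infty. \]
Comparing $w$ with its Taylor polynomials on intervals of length $h\le1$, we get $\|w\|_\infty\lesssim h^\beta+rh^{-1/2}$ and thus $\|w\|_\infty\lesssim r^{1-1/(2\beta+1)}$. Since $r\ge\rho_{n,1}$ and $\beta\ge1$, this is at most $n^{5/24}r$. Moreover, $\|\tilde\ell\|_\infty\lesssim\tilde r$ and $\sqrt\sigma\le n^{-1/4}$. So the last summand is $o(\tilde r)$. \qed\medskip

\prf[ of Theorem \ref{t:power}] Let $r\ge\Lambda^{20}\rho_n$. If the local averages of the $\epsilon_i^\circ$ obey the above bound and $S\le n^{-1/4}$, then the Lipschitz function $g$ is uniformly within $O(n^{-1/4})$ of an affine function. The projection on the affine functions is bounded in the supremum norm. So there is a $C_0$ such that $\varphi=1$ w.o.p.\ whenever $\|w\|_\infty>C_0n^{-1/4}$. Hence we may assume $\|w\|_\infty\le C_0n^{-1/4}$. We use the arrangement from Lemma \ref{l:distance}. Norms of functions and the Lebesgue measure $\lambda$ now refer to $W_3'$.

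\emph{Choice of $t$.} We claim that there is a deterministic $t\in\mathcal{T}$ with $t\ge\Lambda^{10}(\sigma+r)$ and the following property. For every function $d$ as in Proposition \ref{p:fit} there is a $\tau$ with
\begin{equation} \tau^2\lambda(|d|>\tau)\gtrsim r^2/\Lambda^2,\qquad r\lesssim\tau\lesssim t\lesssim\Lambda^{10}(\sigma+\tau). \label{e:tau}\end{equation}
Recall that $\|e\|\le n^{-c}r$ and $\|\ell\|_\infty\le t/4$. Let $t_1$ be the smallest power of $2$ that is at least $\Lambda^{10}(\sigma+r)$.

Suppose first that some power of two $t\ge t_1$ satisfies $t^2\lambda(|d^*|>t)\ge r^2/\Lambda^2$. Then $t\le\|d^*\|_\infty\lesssim n^{-1/4}$, so $t\in\mathcal{T}$. Since $\{|d^*|>t\}\subseteq\{|d|>t/2\}\cup\{|e|>t/4\}$, we can take $\tau=t/2$.

Otherwise we take $t=t_1\in\mathcal{T}$. Summing over $O(\Lambda)$ dyadic levels gives $\|d^*\ind_{\{|d^*|>t\}}\|^2\lesssim r^2/\Lambda$. On $\{|d|>4t\}$ we have $|d|/2\le|d^*|\ind_{\{|d^*|>t\}}+|e|$, so this set contributes $o(r^2)$ to $\|d\|^2$. But $\|d\|\gtrsim r$ by Lemma \ref{l:distance}. Hence one of the $O(\Lambda)$ dyadic levels $\tau\in[cr,4t]$ fulfills \eqref{e:tau}. This proves the claim.

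\emph{Choice of $M$.} The function $d$ has bounded H\"older norm of order $\beta$. Choose a power of two $M_0\asymp\tau^{-1/\beta}$ such that on each of $M_0$ equal subintervals of $W_3'$ the function $d$ is within $\tau/8$ of a polynomial of degree less than $\beta$. If $|d|$ exceeds $\tau$ somewhere in a subinterval, then the polynomial has supremum norm at least $7\tau/8$ there. Divide each subinterval into $J_0$ equal cells, where $J_0$ is a large power of two that depends only on $\beta$. By Markov's inequality for polynomials, the modulus of the polynomial exceeds $3/4$ of its maximum throughout one of these cells. On that cell $|d|\ge\tau/2$.

With $M:=J_0M_0$ we have found at least $cMr^2/(\Lambda\tau)^2$ cells, and at least one, on which $d$ has constant sign and $|d|\ge\tau/2$. By \eqref{e:response} these cells satisfy $|\mu_m|\gtrsim n_m\tau$. Hence
\begin{equation} \mathcal{S}\gtrsim nr^2/\Lambda^2\ge\Lambda^{38}n\rho_n^2. \label{e:signal}\end{equation}
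We have $M\le\rho_n^{-1/\beta}\le n^{5/8}$, so $M\in\mathcal{M}$. From \eqref{e:side2} we get
\begin{equation} K\sigma\sqrt M\le n^2\sigma\rho_{n,2}^2\le n^{-c}\qquad\mbox{and hence}\qquad MK\le M^{3/4}\sqrt n\le n^{31/32}. \label{e:MK}\end{equation}
Put $\delta_0:=n^{-\beta/(\beta+1)}$. We distinguish two cases.

\emph{Case $\tau\le\Lambda^{20}(\sigma+\delta_0)$.} Here $t\lesssim\Lambda^{30}n^{-1/2}$, so $t\sqrt M\to0$. Also $nt/\sqrt M\gtrsim n\rho_{n,1}^{1+1/(2\beta)}\to\infty$. Together with \eqref{e:MK} this shows that $(t,M)$ is admissible. Treating $\sigma\ge\delta_0$ and $\sigma<\delta_0$ separately, we obtain
\[ t\sqrt M\lesssim\Lambda^{10}(\sigma+\tau)\tau^{-1/(2\beta)}\lesssim\Lambda^{30}\big(\sigma\rho_{n,2}^{-1/(2\beta)}+\delta_0^{1-1/(2\beta)}\big)=\Lambda^{30}n(\rho_{n,2}^2+\rho_{n,1}^2). \]
By \eqref{e:signal} and \eqref{e:MK} both $\Lambda^7t\sqrt M$ and $\Lambda^4MKr^2$ are $o(\mathcal{S})$. Since $\omega$ in \eqref{e:Tbound} is arbitrary, $T_{t,M}/\mathcal{S}\to1$ in probability, and the test rejects with probability tending to $1$.

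\emph{Case $\tau>\Lambda^{20}(\sigma+\delta_0)$.} Here $t\lesssim\Lambda^{10}\tau$. For one of the cells found above we have $|\mu_m|\gtrsim n_m\tau\asymp n\tau^{1+1/\beta}\ge\Lambda^{20}$. So $\Lambda^3(1+\sqrt{tn_m})=o(|\mu_m|)$. By Lemma \ref{l:counts}(i), \eqref{e:b1} and \eqref{e:MK},
\[ \Var(N_m)\lesssim tn_m+|\mu_m|+n_m\Lambda^4K\tau^2=o(\mu_m^2). \]
Thus $U_{t,M}>\Lambda^3$ with probability tending to $1$. All bounds are uniform over the alternative. \qed

\subsection{A comparison with a Gaussian experiment}\label{ss:comparison}

In this subsection we assume \eqref{e:side} and $s\le2\beta$. The latter means $\rho_{n,2}\le\sigma$. The variables $-\eta_i$ are standard exponential, and the index set is $\mathcal{I}:=\{-n+1,\dots,n\}$. Let $\sigma_0$ be the largest power of $2$ that is at most $\sigma\Lambda^{-7}$.

We draw the coefficients at random. Let $a_1,\dots,a_K$ be independent with law $\mathcal{N}(\Lambda\sigma_0/\sqrt K,\ \sigma_0^2/K)$, and let $a_j=0$ for $j>K$. Then w.o.p.
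\begin{equation} 0\le a_j\le2\Lambda\sigma_0/\sqrt K,\qquad j=1,\dots,K, \label{e:prior}\end{equation}
which implies (A1) and $\sum_ja_j\le n^{-1/4}$. For $u\in\mathbb{R}^{\mathcal{I}}$ let $P_u$ be the law of $(y_i)_{i\in\mathcal{I}}$, where $y_i=0$ for $i\le-n$ and
\begin{equation} y_i=X_i^\top a+u_i+\eta_i+1,\qquad X_i:=(y_{i-1},\dots,y_{i-K})^\top. \label{e:Pu}\end{equation}
The next proposition says that these data can be simulated from independent observations of the $u_i$ in a noise without any jump.

\begin{prop}\label{p:comparison}
There is a random variable $\tau\ge\sigma_0$ with $\Ex[\tau^{-2}]\lesssim\Lambda/\sigma_0$ and $\Ex[\tau^{-4}]\lesssim\Lambda/\sigma_0^3$ that has the following property. Let $G_u$ be the law of
\[ \big(\tau_i,\ u_i+\Lambda^{-3}\tau_i\xi_i\big)_{i\in\mathcal{I}}, \]
where the $\tau_i$ are copies of $\tau$, the $\xi_i$ are standard normal and all of them are independent. Then there is a Markov kernel, not depending on $u$, that maps $G_u$ to a law within $o(1)$ of $P_u$ in total variation, uniformly in $\|u\|_\infty\le\rho_{n,2}$.
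\end{prop}

To define $\tau$ we reveal each innovation gradually through Gaussian noise, as in stochastic localization \cite{El13}. Let $\mathcal{W}(z)$ be $z\eta$ plus an independent standard Brownian motion at time $z$. The density of $\eta$ is $e^y$ on $(-\infty,0]$. So, given $\mathcal{W}$ up to the time $\tau^{-2}$, the law of $\eta$ is $\mathcal{N}(\tilde\eta,\tau^2)$ conditioned on $(-\infty,0]$, where
\[ \tilde\eta:=\tau^2\big(\mathcal{W}(\tau^{-2})+1\big). \]
For fixed $\tau$ the difference $\tilde\eta-\eta$ has law $\mathcal{N}(\tau^2,\tau^2)$ and is independent of $\eta$. We let $\tau$ run downwards through the powers of two in $[\sigma_0,\sqrt\sigma]$ and stop as soon as $\tilde\eta\le-\Lambda\tau$. If this never happens, we stop at $\tau=\sigma_0$ and call the innovation \emph{critical}. The final pair $(\tilde\eta,\tau)$ is the \emph{label} of $\eta$. The stopping rule depends only on $\mathcal{W}$, so the above conditional law is also the law of $\eta$ given its label.

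For fixed $\tau$ we have $\Pb(\tilde\eta>-\Lambda\tau)\lesssim\Lambda\tau$. Summing over the dyadic levels gives the moment bounds in Proposition \ref{p:comparison}, and an innovation is critical with probability $O(\Lambda\sigma_0)$. A summation over the levels also shows that the label satisfies
\begin{equation} \Ex[(\tilde\eta-\eta)^4]\lesssim\sigma^2\qquad\mbox{and}\qquad|\tilde\eta-\eta|\le\Lambda\tau\ \mbox{ w.o.p.} \label{e:label}\end{equation}

We label all $\eta_i$, $i\in\mathcal{I}$, independently and denote the set of critical indices by $J$. With $\tilde\eta_i:=-1$ for $i\le-n$ we put
\[ \tilde X_i:=(\tilde\eta_{i-1}+1,\dots,\tilde\eta_{i-K}+1)^\top. \]
These vectors approximate the regressors in \eqref{e:Pu}, but they depend only on the labels. Let $\tilde X_J$ be the matrix with the rows $\tilde X_i^\top$, $i\in J$.

\begin{lemma}\label{l:matrix}
With probability tending to $1$ we have $|J|\lesssim n\Lambda\sigma_0\lesssim K\Lambda^{-6}$, all eigenvalues of $\tilde X_J\tilde X_J^\top$ are at least $K/4$, and
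\[ \Big\|\sum_{i\in\mathcal{I}}\tau_i^{-2}\tilde X_i\tilde X_i^\top\Big\|\lesssim\Lambda^4K\sigma_0^{-2}. \]
\end{lemma}

\prf The bound on $|J|$ follows from Chebyshev's inequality. Since $K\Lambda\sigma_0\le n^{-c}$, with probability tending to $1$ the set $J$ avoids the first $K$ indices and has at most $\Lambda$ elements among any $K$ consecutive indices.

Replace each $\tilde\eta_i$, $i\in J$, by an independent draw from the conditional law of $\tilde\eta$ given that the innovation is not critical. The resulting sequence is i.i.d.\ and independent of $J$. Clip it to $[-10\Lambda,10\Lambda]$, center it and call the result $(\gamma_i)$. A critical label satisfies $-\Lambda\sigma_0<\tilde\eta\le\tilde\eta-\eta$. So \eqref{e:label} gives $\Ex[(\tilde\eta_i+1-\gamma_i)^2]\lesssim\sigma$ and $\Var(\gamma_i)\to1$. Let $\Xi$ be the matrix $(\gamma_{i-j})_{i\in J,\,j\le K}$, where $\gamma_i:=0$ for $i\le-n$. The squared Frobenius norm of $\tilde X_J-\Xi$ has mean $O(n\Lambda\sigma_0\cdot K\sigma)=o(K)$. So it suffices to study $\Xi$.

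We condition on a set $J$ with the above properties. For a unit vector $z\in\mathbb{R}^J$ write $\Xi^\top z=R\gamma$. The $K$ rows of $R$ are unit vectors. Moreover, $|R\gamma|^2\le\sum_{j\le K}\sum_{i\in J}\gamma_{i-j}^2\le\Lambda|\gamma|^2$ for every vector $\gamma$. Hence $A:=R^\top R$ has trace $K$, and $\|A\|\le\Lambda$ and $\|A\|_F^2\le\Lambda K$. For independent centered $\gamma_i$ bounded by $B$, the Hanson-Wright inequality \cite[Theorem 1.1]{RV13} states that
\[ \Pb\big(|\gamma^\top A\gamma-\Ex[\gamma^\top A\gamma]|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{B^4\|A\|_F^2},\frac{x}{B^2\|A\|}\Big\}\Big). \]
For $x=K/8$ this is at most $2\exp(-cK\Lambda^{-5})$. A union bound over a $1/4$-net with $9^{|J|}$ points gives $\|\Xi\Xi^\top-K\Var(\gamma_1)\,\mathrm{Id}\|\le K/4$ with probability tending to $1$. This proves the second assertion.

For the third one, observe that $K(\Ex[\tilde\eta]+1)^2\lesssim K\sigma\to0$. So the Frobenius norm argument from the proof of Proposition \ref{p:fit} shows that $\|\sum_i\tilde X_i\tilde X_i^\top\|\lesssim n$ with probability tending to $1$. Also $|\tilde X_i|^2\le200\Lambda^2K$ for all $i$ with probability tending to $1$, and we replace $\tilde X_i$ by $0$ where this fails. Since $\tau_i$ is independent of the earlier labels, the matrices $(\tau_i^{-2}-\Ex[\tau^{-2}])\tilde X_i\tilde X_i^\top$ are martingale differences. Their norm is at most $R_0:=200\Lambda^2K\sigma_0^{-2}$. With probability tending to $1$,
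\[ \Ex[\tau^{-2}]\,\Big\|\sum_i\tilde X_i\tilde X_i^\top\Big\|\le Cn\Lambda/\sigma_0\le R_0, \]
and then the predictable quadratic variation has norm at most $R_0^2$. By the matrix Freedman inequality \cite[Theorem 1.2]{Tr11}, the probability that the latter bound holds and the martingale has an eigenvalue above $x$ is at most $K\exp(-x^2/(2R_0^2+2R_0x/3))$. Take $x=\Lambda^2R_0$. \qed\medskip

\prf[ of Proposition \ref{p:comparison}] The kernel first completes the observed $\tau_i$ to labels. We may assume that these have the properties from Lemma \ref{l:matrix}; otherwise the output is arbitrary. For $i\notin J$ we replace the conditional law of $\eta_i$ by the untruncated law $\mathcal{N}(\tilde\eta_i,\tau_i^2)$. Since $\tilde\eta_i\le-\Lambda\tau_i$, this changes the joint law of all variables by $o(1)$ in total variation.

\emph{Moving the signal into the coefficients.} Put
\[ v:=\tilde X_J^\top(\tilde X_J\tilde X_J^\top)^{-1}u_J,\qquad a':=a+v,\qquad\eta_i':=\eta_i+u_i-\tilde X_i^\top v. \]
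Then $|v|^2\le4|u_J|^2/K\le\rho_{n,2}^2$. For $i\in J$ we have $\eta_i'=\eta_i$, so the kernel can draw these variables without knowing $u$.

Given the labels, $(a',(\eta'_i)_{i\notin J})$ is Gaussian. After a standardization that does not involve $u$, its law is $\mathcal{N}(Au,\mathrm{Id})$ for a matrix $A$ determined by the labels. By Lemma \ref{l:matrix},
\[ |Au|^2=\frac{K|v|^2}{\sigma_0^2}+\sum_{i\notin J}\frac{(u_i-\tilde X_i^\top v)^2}{\tau_i^2}\le2\sum_{i\notin J}\frac{u_i^2}{\tau_i^2}+C\Lambda^4\frac{|u_J|^2}{\sigma_0^2}\le\Lambda^6\sum_{i\in\mathcal{I}}\frac{u_i^2}{\tau_i^2} \]
for all $u\in\mathbb{R}^{\mathcal{I}}$. Hence $A=A_0\operatorname{diag}(\Lambda^3/\tau_i)$ with $\|A_0\|\le1$. The kernel applies $A_0$ to the observed vector $(\Lambda^3u_i/\tau_i+\xi_i)_i$ and adds an independent $\mathcal{N}(0,\mathrm{Id}-A_0A_0^\top)$ vector. This produces $(a',\eta')$ with the correct law. Finally the kernel runs the recursion $y_i=X_i^\top a'+\eta_i'+1$. Its output satisfies
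\begin{equation} y_i=X_i^\top a+u_i+\eta_i+1+\zeta_i,\qquad\zeta_i:=(X_i-\tilde X_i)^\top v. \label{e:output}\end{equation}
It remains to show that the terms $\zeta_i$ are negligible.

\emph{The size of $\zeta_i$.} We evaluate $\zeta_i$ along the process \eqref{e:Pu}. The nonzero entries of $X_i-\tilde X_i$ are of the form $(\eta_k-\tilde\eta_k)+u_k+X_k^\top a$. Given the labels, the differences $\eta_k-\tilde\eta_k$, $k\notin J$, are independent centered Gaussian variables with variance at most $\sigma$. They contribute at most $\Lambda\sqrt\sigma|v|$ to $\zeta_i$ w.o.p.

All other terms in the entries are $O(\sigma)$ w.o.p. For $\eta_k-\tilde\eta_k$, $k\in J$, this follows from \eqref{e:label}, and for $u_k$ it is clear. For
\[ X_k^\top a=\sum_{1\le l<k+n}\psi_l(u_{k-l}+\eta_{k-l}+1) \]
it follows from Lemma \ref{l:conc}, since \eqref{e:prior} gives $(\sum_{l\ge1}\psi_l^2)^{1/2}\lesssim\Lambda\sigma_0$. These terms contribute $O(\sqrt K\sigma|v|)=O(\sqrt\sigma|v|)$. Thus, w.o.p.,
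\[ \max_i|\zeta_i|\le\bar\zeta:=\Lambda^2\sqrt\sigma\rho_{n,2}. \]

\emph{The effect of $\zeta_i$.} We condition on the labels and on $a$. Then $\zeta_i$ is a function of the earlier values of $y$. At first we clip it to $[-\bar\zeta,\bar\zeta]$. Adding the clipped shifts at the steps $i\notin J$ costs at most $\sum_i\bar\zeta^2/(2\tau_i^2)$ in Kullback-Leibler divergence.

For $i\in J$ the conditional density of $\eta_i$ is unimodal. By the usual bound on the Mills ratio it is at most $(1+\max\{\tilde\eta_i,0\}/\sigma_0)/\sigma_0$, which is $O(\Lambda/\sigma_0)$ w.o.p. A step-by-step coupling shows that adding the clipped shifts at these steps costs $O(|J|\bar\zeta\Lambda/\sigma_0)$ in total variation.

By Pinsker's inequality and \eqref{e:side2} the total cost, averaged over the labels, is at most
\[ C\bar\zeta\big(\sqrt{n\Lambda/\sigma_0}+n\Lambda^2\big)+o(1)\lesssim\Lambda^4n\sqrt\sigma\rho_{n,2}+o(1)\longrightarrow0. \]
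In particular, the process with clipped shifts also satisfies $\max_i|\zeta_i|\le\bar\zeta$ with probability tending to $1$. On this event it coincides with \eqref{e:output}. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{ss:lower}

For each of the two rates we construct two priors. With probability tending to $1$ they lie in the null hypothesis and in the alternative, respectively, and the resulting laws of the data have total variation distance $o(1)$. This implies the theorem. Let $\vartheta\ge0$ be a nonzero smooth function with support in $(0,1)$.\medskip

\emph{The rate $\rho_{n,1}$.} This part is the construction of \cite{ReWa19}, transferred to the regression model. Let $a=0$ and let $-\eta_i$ be standard exponential. Put $M:=\lceil n^{1/(\beta+1)}\rceil$. We compare $g=0$ with
\[ g(x)=-cM^{-\beta}\sum_{m=0}^{M-1}\omega_m\vartheta(Mx-m), \]
where the $\omega_m$ are independent Bernoulli variables with mean $p:=M^{-1/2}/\Lambda$. For small $c$ we have $g\in\mathcal{G}_\beta$. Every cell with $\omega_m=1$ contributes at least a constant multiple of $M^{-2\beta-1}$ to $\dist(g)^2$. Hence $\dist(g)^2\gtrsim pM^{-2\beta}\asymp\rho_{n,1}^2/\Lambda$ with probability tending to $1$.

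Let $A_m\lesssim1$ be the sum of the absolute values of the $m$-th bump at the design points. Its likelihood ratio is $e^{A_m}$ times an indicator that has mean $e^{-A_m}$ under $g=0$. So the likelihood ratio of the mixture has second moment $\prod_m(1+p^2(e^{A_m}-1))\to1$.\medskip

\emph{The rate $\rho_{n,2}$.} We may assume $\rho_{n,2}\ge\rho_{n,1}$, which implies $s\le2\beta$. Put $\delta:=\Lambda^{-11}\rho_{n,2}$ and $h:=C\delta^{1/\beta}$ with a large constant $C$. By \eqref{e:side2},
\begin{equation} n^2h\delta^4/\sigma^2\lesssim\Lambda^{-44}. \label{e:ingster}\end{equation}
We need a smooth random function whose law at a point does not depend on that point. Let $\vartheta_1:\mathbb{R}\to[0,1]$ be smooth, $1$-periodic, zero on $[0,1/2]$ and not identically zero. Let $\vartheta_2$ be smooth on $[0,1]$, equal to $0$ near $0$ and equal to $1$ near $1$. With independent uniform variables $V_m$ on $[0,1)$, and with $\{\cdot\}$ denoting the fractional part, put
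\[ u(x):=-\delta\,\vartheta_1\big(V_m+\vartheta_2(x/h-m)\{V_{m+1}-V_m\}\big),\qquad x\in[mh,(m+1)h),\ m\in\mathbb{Z}. \]
This function is smooth, and its H\"older norm of order $\beta$ is $O(\delta h^{-\beta})$. Since $V_m$ is independent of $\{V_{m+1}-V_m\}$, the law $\nu$ of $u(x)$ is the same for all $x$. It is concentrated on $[-\delta,0]$ and $\nu(\{0\})\ge1/2$. The squared distances of $u$ from the affine functions on the single cells are identically distributed and $1$-dependent. They are $O(\delta^2h)$ and their mean is of this exact order. So $\dist(u)\gtrsim\delta$ with probability tending to $1$.

Under the first prior we let the $u_i$, $i\in\mathcal{I}$, be independent with law $\nu$. Under the second one we put $u_i=u(i/n)$.

We show that the two mixtures of $G_u$ merge, using the second moment method of Ingster, see \cite{IS03}. Let $p_z$ be the density of $(\tau,z+\Lambda^{-3}\tau\xi)$, let $\bar p:=\int p_z\,\nu(dz)$, and put $R(z,z'):=\int p_zp_{z'}/\bar p-1$. We have $\delta\Lambda^3\le\sigma_0$. So for $z,z'\in[-\delta,0]$ the Cauchy-Schwarz inequality and the convexity of the $\chi^2$-divergence give
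\[ |R(z,z')|\le\Ex\big[\exp(\delta^2\Lambda^6\tau^{-2})-1\big]\lesssim\delta^2\Lambda^{14}/\sigma. \]
The first mixture is the product of the densities $\bar p$. If $u'$ is an independent copy of the function $u$, then the likelihood ratio of the second mixture has the second moment
\[ \Ex\prod_{i\in\mathcal{I}}\big(1+R(u_i,u_i')\big)\le\Ex\exp\Big(\sum_{i\in\mathcal{I}}R(u_i,u_i')\Big). \]
The summands are centered, because $u_i$ and $u_i'$ are independent with law $\nu$. Their sums over the $O(1/h)$ cells are $1$-dependent and bounded by $Cnh\delta^2\Lambda^{14}/\sigma$. We separate even and odd cells by the Cauchy-Schwarz inequality and apply Hoeffding's lemma. This bounds the second moment by $\exp(Cn^2h\delta^4\Lambda^{28}/\sigma^2)$, which tends to $1$ by \eqref{e:ingster}. By Proposition \ref{p:comparison} the two mixtures of $P_u$ merge as well.

Finally we identify these mixtures with the model \eqref{e:model}. On the event \eqref{e:prior} we have
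\[ y_i=\sum_{0\le k<i+n}\psi_k(u_{i-k}+\eta_{i-k}+1),\qquad\sum_{k\ge1}\psi_k=o(1),\qquad\sum_{k>n}\psi_k\le2^{1-n/K}. \]
Under the first prior we regard $u_i+\eta_i$ as the innovations. Their density is the convolution of $e^y\ind_{\{y\le0\}}$ with $\nu$. It is at least $e^y/2$ on $(-\infty,0]$ and has total variation at most $2$, and it fulfills (A2). We take the constant function $g=\sum_{k\ge1}\psi_k$. Under the second prior the innovations are the $\eta_i$, and we take
\[ g(x)=\sum_{k=0}^n\psi_ku(x-k/n)+\sum_{k\ge1}\psi_k. \]
This function lies in $\mathcal{G}_\beta$ if the constant in the definition of $h$ is large. Up to an additive constant it is uniformly within $o(\delta)$ of $u$. Hence $\dist(g)\ge\Lambda^{-12}\rho_{n,2}$ with probability tending to $1$.

Under either prior, let $Y_1,\dots,Y_n$ be the observations \eqref{e:model} with stationary errors driven by the same innovations. Given $a$, and given $u$ in the second case, the vector $(y_i-1-Y_i)_{1\le i\le n}$ depends only on innovations with index at most $0$. Its expected $\ell^1$-norm is $O(n2^{-n/K})$. By Lemma \ref{l:shift} the laws of $(y_i-1)_{1\le i\le n}$ and $(Y_i)_{1\le i\le n}$ differ by $o(1)$. This proves the first assertion of the theorem.\medskip

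\emph{Known exponential innovations.} Let $s\le\beta-1/4$. This is equivalent to $\rho_{n,2}^{-1/\beta}\le n\sigma$, and it implies $\rho_n=\rho_{n,2}$. We now compare $u=0$ with $u(x)=\delta\sum_m\omega_m\vartheta(x/h-m)$, where the $\omega_m$ are independent random signs. Let $Q_m$ be the sum of the $\tau_i^{-2}$ over the $m$-th cell. Given the $\tau_i$, the likelihood ratio of the mixture of $G_u$ with respect to $G_0$ has second moment at most
\[ \prod_m\cosh(C\delta^2\Lambda^6Q_m)\le\exp\Big(C\delta^4\Lambda^{12}\sum_mQ_m^2\Big). \]
The moment bounds for $\tau$, together with \eqref{e:ingster} and \eqref{e:side2}, give
\[ \delta^4\Lambda^{12}\sum_m\Ex[Q_m^2]\lesssim\delta^4\Lambda^{12}\Big(\frac{n^2h\Lambda^{16}}{\sigma^2}+\frac{n\Lambda^{22}}{\sigma^3}\Big)\lesssim\Lambda^{-16}+\Lambda^{-10}\,\frac{\rho_{n,2}^{-1/\beta}}{n\sigma}\longrightarrow0. \]
So this mixture merges with $G_0$. The rest of the argument is the same as before, and now the innovations are exponential under both priors. \qed

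\end{appendix}

\end{document}
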